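# Constant-Depth Pseudorandom Functions from Hard Learning Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum, Furst, Kearns and Lipton turned a function class that is hard to predict from random examples into a pseudorandom generator that evaluates the class in one parallel round. That generator expands its seed only slightly. The known ways to obtain unlimited expansion use an unbounded number of rounds, or assume hardness against membership queries.

We show that one round suffices for a *pseudorandom function*, secure against adaptive queries, whenever the labels are within inverse-polynomial error of a linear function of polynomially many features. In particular, if learning parity with noise rate $k^{-\epsilon}$ in dimension $k$ is hard for polynomial time, for some $\epsilon>0$, then pseudorandom functions are computable by polynomial-size circuits of depth eight with AND, OR and parity gates. Earlier constructions from this assumption had unbounded depth, even with threshold gates.

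We also determine what is possible for arbitrary classes. A black-box generator with $d$ rounds can stretch $n$ bits to $n^{2^d-\delta}$ bits, as was known, and we prove that it cannot reach $n^{2^d+\delta}$. Hence there is no constant-round black-box construction of pseudorandom functions from weak pseudorandom functions.

## 1 Introduction and Motivation

A hard learning problem is a good source of parallel cryptography only if the construction adds little depth to the functions being learned. The main theorem of Blum, Furst, Kearns and Lipton [7, Theorem 1] achieves this for bit generators. Their generator draws a target function and evaluates it on many random inputs at once. On inputs of length $k$, its output is at most $1+1/k$ times as long as its seed. To get a large ratio in one round, they assumed that learning stays hard with membership queries.

Naor and Reingold [19] showed that hardness from random examples is enough to nearly square the length in each round. Any unbounded number of rounds then gives a pseudorandom function. Recently Ding, Jain and Komargodski [10] let the size of the learning problem shrink from round to round. With bounded fan-in, and depth at least logarithmic, this loses only a constant factor in depth. The number of rounds is still unbounded, however, so a hard class of constant depth does not yield a function of constant depth.

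We ask how much expansion a fixed number of rounds can provide, and prove the following.

- Call a learning problem *nearly linear* if its labels agree, up to inverse-polynomial error, with a linear function over $GF(2)$ of polynomially many features of the input. The error may come from the target itself or from classification noise. From any nearly linear problem that is hard to weakly predict, we construct a pseudorandom function that uses **one round** of evaluations, surrounded by constant-depth circuits (Theorem 1). Every polynomial expansion is therefore available at one fixed depth, with no assumption about membership queries.

- For arbitrary hard classes, the best expansion exponent of a $d$-round black-box generator is **exactly $2^d$** (Theorem 6). The impossibility half is new. It shows that Theorem 1 needs some structural hypothesis.

- From the polynomial hardness of learning parity with any inverse-polynomial noise rate, we obtain a pseudorandom function in $\mathcal{AC}^0[\oplus]$, of **depth eight** (Theorem 10).

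For parity with noise of this rate, Yu and Steinberger [26] reached any slowly growing depth, and [10] reached $\mathcal{NC}^1$. To our knowledge even $\mathcal{TC}^0$ was open. Pseudorandom functions in $\mathcal{TC}^0$ are known from number theory, ring lattices and expander-based assumptions [20, 4, 2], and weak ones from general lattices [21]. In $\mathcal{AC}^0[\oplus]$, Ball et al. [3] proposed a candidate supported by cryptanalysis. One can also reach this class from *subexponential* assumptions, by scaling the security parameter down in the manner of Kharitonov [14]. We assume only polynomial hardness. Earlier black-box lower bounds start from generators [18, 5, 1] or from non-adaptively secure functions [24], and restrict the construction, its output length, or the reduction.

Several of our ingredients are borrowed. The tree descends from Goldreich, Goldwasser and Micali [12]. Stored tables of random inputs, shrinking parameters and random pads are used in [10]. Generating the noise of one instance from the outputs of others is the chaining idea of Kim [15], developed for parity in [9]. Expanding a chain of linear steps into one product goes back to [4]. The final hashing and summation follow [16, 6, 11].

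What we add is a way to remove the sequential dependence altogether. If the parameters shrink fast enough, then all the nonlinear steps of an evaluation, taken together, have only polynomially many likely outcomes. These can be tried in parallel.

### 1.1 The Scope of the Assumptions

Theorem 1 has a much stronger conclusion than the theorem of [7] and tolerates noise, but it does not apply to every hard class. By Theorem 6, no black-box theorem with that conclusion can. Our parity assumption has the same noise rate as that of [10]. It is stronger than the constant-noise assumption of [7], and we leave the constant-noise case open.

The results are asymptotic, with large constants, and security is against polynomial time. The circuit class itself permits at most quasipolynomial security [22]. Without parity gates it contains no pseudorandom functions at all [17].

## 2 Preliminaries

### 2.1 Learning Models

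We use the average-case model of [7], with optional noise. A *learning problem* is given by three uniform sequences of polynomial-size circuits and a noise rate. Uniform means constructible in polynomial time.

- $P_k$ maps $p(k)$ random bits $w$ to a representation of a target $f_w:\{0,1\}^k\to\{0,1\}$.
- $D_k$ samples an input from a distribution $\mathcal D_k$ on $\{0,1\}^k$.
- $E_k$ evaluates representations: $E_k(P_k(w),a)=f_w(a)$.

The noise rate $\eta(k)\in[0,1/2)$ is a rational number computable in time polynomial in $k$. An *example* is a pair $(a,f_w(a)\oplus e)$, where $a$ is drawn from $\mathcal D_k$ and, independently, $e=1$ with probability $\eta(k)$. The noiseless model is $\eta=0$.

**Definition 1** *A learning problem is* weakly predictable on average *if there are a probabilistic polynomial time learner and polynomials $m,q$ such that the following holds for infinitely many $k$. For uniform $w$, given $m(k)$ independent examples and a fresh input $a$ from $\mathcal D_k$, the learner outputs $f_w(a)$ with probability at least $1/2+1/q(k)$. Otherwise the problem is* hard.

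All inner products are over $GF(2)$.

**Definition 2** *Let $\phi:\{0,1\}^k\to\{0,1\}^{r(k)}$ be computable in polynomial time, and suppose the representation $P_k(w)$ begins with a vector $u_w\in\{0,1\}^{r(k)}$. The* residual *is*
$$R(w,a)=f_w(a)\oplus\langle u_w,\phi(a)\rangle .$$
*The problem is* nearly linear *if, for some such $\phi$, some constant $\epsilon>0$ and all large $k$,*
$$\eta(k)\le k^{-\epsilon}\qquad\text{and}\qquad \Pr_{w,\,a\sim\mathcal D_k}[R(w,a)=1]\le k^{-\epsilon}.$$
*It is* linear *if in addition $R$ is identically zero.*

Parities and constant-degree polynomials with noise rate at most $k^{-\epsilon}$ are linear problems, under any samplable distributions of targets and inputs.

For a nearly linear problem, fix an integer $\beta\ge 1/\epsilon$ such that $p(k)+r(k)\le k^\beta$ for large $k$. There is then a constant $\ell^*\ge 8$ such that, for every integer $\ell\ge\ell^*$ and $k=2^{\beta\ell}$,
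$$\eta(k)\le 2^{-\ell},\qquad \Pr[R(w,a)=1]\le 2^{-\ell},\qquad p(k)+r(k)\le 2^{\beta^2\ell}.\tag{1}$$

### 2.2 Measuring Complexity and Pseudorandomness

An $\mathcal{AC}^0[\oplus]$ circuit sequence has polynomial size, constant depth, and AND, OR and parity gates of unbounded fan-in. Negations do not count toward depth. A *one-round* circuit may also use copies of $P_k$ and $E_k$, for various $k$, as gates. Every path may meet at most one copy of $P$ and at most one copy of $E$. The generator of [7, Theorem 1] has this form.

A sequence of distributions indexed by $n$ is *pseudorandom* if no probabilistic test running in time polynomial in $n$ distinguishes it from uniform with non-negligible advantage. We use the standard fact that polynomially many independent copies of an efficiently samplable pseudorandom distribution are jointly pseudorandom.

## 3 General Results

We first give the construction for nearly linear problems, and then the limit for arbitrary ones. Throughout, $k$ is the size of the learning problem and $n$ is the parameter of the primitive.

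### 3.1 A Pseudorandom Function Based on Hardness for Weak Prediction

**Definition 3** *A* pseudorandom function *is an efficiently computable family $H_K:\{0,1\}^n\to\{0,1\}$ with efficiently samplable keys $K$, such that no probabilistic polynomial time algorithm making adaptive oracle queries distinguishes $H_K$ from a uniformly random function with non-negligible advantage.*

**Theorem 1** *If a nearly linear learning problem is hard, then there is a pseudorandom function for which $(K,\xi)\mapsto H_K(\xi)$ is computed by a uniform one-round circuit sequence. The key consists of uniform bits and independent samples $(a,\phi(a))$ from the input distributions. If the problem is linear, the circuits contain no copies of $P$ or $E$ and have depth eight.*

The hardness assumption enters only through the next lemma, which is proved in the appendix by a routine hybrid argument.

**Lemma 2** *Suppose a nearly linear problem is hard. Let $\ell=\Theta(\log n)$ and $M,N\le n^{O(1)}$ be positive integers computable in time polynomial in $n$, and let $k=2^{\beta\ell}$. Independently draw inputs $a_1,\dots,a_M$ from $\mathcal D_k$, uniform strings $s_i\in\{0,1\}^{r(k)}$ and $w_i\in\{0,1\}^{p(k)}$ for $i\le N$, and bits $e_{it}$ equal to $1$ with probability $2^{-\ell}$. Then the $N\times M$ matrix*
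$$Y_{it}=\langle s_i,\phi(a_t)\rangle\oplus R(w_i,a_t)\oplus e_{it}$$
*is pseudorandom.*

Informally, for each constant $c$ we build a function on about $n^c$ points whose whole truth table looks random. It is defined by a tree that applies Lemma 2 at every node, with the $s_i$, the $w_i$ and the noise supplied by the children. The depth of the tree grows with $c$. We then evaluate it by a circuit whose depth, and whose polynomial size bound, do not depend on $c$.

**Parameters.** Let $\lambda=\lceil\log_2 n\rceil$ and $M=2^\lambda$, and identify $[M]$ with $\{0,1\}^\lambda$. For an integer $c\ge1$ and $1\le j\le c$, put
$$\Gamma=18\beta^2c^2,\qquad T=12c\,\Gamma^c,\qquad \ell_j=\Gamma^{c-j}\lfloor\lambda/\Gamma^c\rfloor,\qquad k_j=2^{\beta\ell_j}.$$
Call $c$ *admissible* for $n$ if
$$\ell_c\ge\ell^*\qquad\text{and}\qquad \ell_c\ge\Gamma\,(1+cT\lceil\log_2\lambda\rceil).\tag{2}$$
Every fixed $c$ is admissible for all large $n$. From now on $c$ is admissible. Then $\lambda\ge\Gamma\ell_1\ge144$ and $c\le\lambda$. Since $2^{\beta^2\ell_j}\le M^{1/18}$, we also have
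$$k_j\le M,\qquad r(k_j)+p(k_j)+\ell_j\le M/4.\tag{3}$$

**The tree.** Each node has a type $(j,t)$, where $j$ is called its *level*. The root has type $(c,T)$. A node with $j=0$ or $t=0$ is a leaf. Every other node has

- $r(k_j)$ *coefficient children*, of type $(j-1,T)$;
- $p(k_j)$ *target children*, of type $(j-1,T)$;
- $\ell_j$ *noise children*, of type $(j,t-1)$.

The key gives each node $v$ a uniform bit $b_v$. It gives each internal node $v$ of level $j$ a table of $M$ inputs $a_{v,1},\dots,a_{v,M}$ from $\mathcal D_{k_j}$, stored with their features. All these choices are independent.

For $x=(x_1,\dots,x_c)\in[M]^c$ we define a bit $y_v(x)$ at every node. At a leaf, $y_v(x)=b_v$. At an internal node of level $j$, let $s_v(x)$, $w_v(x)$ and $z_v(x)$ list the values of its coefficient, target and noise children, and set
$$\gamma_v(x)=R\big(w_v(x),a_{v,x_j}\big)\oplus\mathrm{AND}\big(z_v(x)\big),$$
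$$y_v(x)=b_v\oplus\big\langle s_v(x),\phi(a_{v,x_j})\big\rangle\oplus\gamma_v(x).\tag{4}$$
We call $\gamma_v(x)$ the *correction* at $v$. The value of a node of level $j$ depends only on $x_1,\dots,x_j$.

**Lemma 3** *For each fixed $c$, the truth table of $y_{\rm root}$ is within statistical distance $M^{-c}$ of a pseudorandom distribution.*

**Proof:** Define *ideal* values $y^*_v$ by the same recursion and the same key, with one change. Each leaf of type $(j,0)$ now holds an independent, uniformly random function of $(x_1,\dots,x_j)$. Since $c$ is fixed, all the ideal truth tables can be sampled in polynomial time.

We claim that the table of $y_v^*$ on $[M]^j$ is pseudorandom for every type $(j,t)$. There are only constantly many types, so we may use induction in lexicographic order. The table of a leaf is uniform.

At an internal node, the tables of the children are independent copies of two samplable pseudorandom distributions. We may therefore replace all of them by uniform tables. After this, $s_v$ and $w_v$ are independent and uniform for each prefix $(x_1,\dots,x_{j-1})$. The bits $\mathrm{AND}(z_v)$ are independent over $[M]^j$, and each is $1$ with probability $2^{-\ell_j}$. Up to the constant $b_v$, the table of $v$ is now the matrix of Lemma 2 with $N=M^{j-1}$. This proves the claim.

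It remains to compare real and ideal values. Fix $x$, and let $\delta_{j,t}=\Pr[y_v(x)\ne y_v^*(x)]$ for a node $v$ of type $(j,t)$. Thus $\delta_{0,T}=0$ and $\delta_{j,0}\le1$. At every node, each of $y_v(x)$ and $y_v^*(x)$ is a uniform bit, and the pairs belonging to siblings are independent.

At an internal node, change the arguments of the AND from real to ideal one at a time. A step changes the result only if that argument changes and the other $\ell_j-1$ arguments are all $1$. So the two ANDs differ with probability at most $\ell_j2^{1-\ell_j}\delta_{j,t-1}$. Put $\rho=2^{-\ell_c/2}$. Since $\ell_j\ge\ell_c\ge8$, we have $\ell_j2^{1-\ell_j}\le\rho\le 1/2$. A union bound over the other children, using (3), gives
$$\delta_{j,t}\le (M/4)\,\delta_{j-1,T}+\rho\,\delta_{j,t-1}.$$
Hence $\delta_{j,T}\le(M/2)\delta_{j-1,T}+\rho^T$, and so $\delta_{c,T}\le M^c\rho^T$. As $\ell_c\ge\lambda/(2\Gamma^c)$, our choice of $T$ gives $\rho^T\le M^{-3c}$. Summing over the $M^c$ points $x$, the real and ideal tables of the root differ with probability at most $M^{-c}$. □

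A *pattern* $g$ assigns a bit $g_v$ to each internal node. Call it *light* if, for every $j$, it has at most $h_j=\lfloor 6c\lambda/\ell_j\rfloor$ ones on level $j$. The next lemma is the reason for our choice of parameters.

**Lemma 4** *The tree has at most $M^2$ nodes, and there are at most $M$ light patterns. With probability at least $1-M^{-c}$ over the key, the pattern $\gamma(x)$ is light for every $x\in[M]^c$.*

**Proof:** Let $K_j$ be the number of internal nodes of level $j\ge1$. From a node of type $(j,T)$, noise edges lead to at most $\sum_{t<T}\ell_j^t\le\lambda^T$ internal nodes, counting the node itself. By (1),
$$K_c\le\lambda^T,\qquad K_j\le\lambda^T\,2^{\beta^2\ell_{j+1}}K_{j+1}\quad(j<c).$$
Now $\sum_{i>j}\ell_i\le2\ell_j/\Gamma$. Together with (2), this gives
$$\log_2(2K_j)\le 1+cT\log_2\lambda+\frac{2\beta^2\ell_j}{\Gamma}\le\frac{3\beta^2\ell_j}{\Gamma}=\frac{\ell_j}{6c^2}.\tag{5}$$
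So there are at most $cM^{1/6}\le M$ internal nodes, and by (3) at most $M^2$ nodes in all. The number of light patterns is at most
$$\prod_{j=1}^c(K_j+1)^{h_j}\le\prod_{j=1}^c2^{\ell_jh_j/(6c^2)}\le 2^{\lambda}=M.$$

Now fix $x$. For any fixed input tables, the map from the bits $(b_v)$ to the values $(y_v(x))$ is a bijection, because (4) recovers $b_v$ from the values at $v$ and its children. So the values $y_v(x)$ are independent uniform bits, and they are independent of the input tables.

The correction $\gamma_v(x)$ is a function of the values of the children of $v$ and of $a_{v,x_j}$. Distinct nodes use disjoint sets of these variables, so the corrections are independent. By (1), a correction on level $j$ is $1$ with probability at most $2\cdot2^{-\ell_j}$. By (5), the probability that more than $h_j$ of them are $1$ is at most
$$\big(2K_j2^{-\ell_j}\big)^{h_j+1}\le2^{-\ell_j(h_j+1)/2}\le M^{-3c}.$$
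A union bound over the $c$ levels and the $M^c$ points completes the proof. □

**Proof of Theorem 1:** *Guessing the corrections.* For a pattern $g$, define $y_v^g(x)$ by recursion (4) with the constant $g_v$ in place of $\gamma_v(x)$. Put $g_v=0$ at leaves. This recursion is linear, and unrolling it gives
$$y_v^g(x)=\bigoplus_{v'}\ (b_{v'}\oplus g_{v'})\prod_{(v'',i)}\phi\big(a_{v'',\,x_{{\rm level}(v'')}}\big)_i .\tag{6}$$
Here $v'$ ranges over $v$ and the nodes reachable from $v$ by coefficient edges alone. The product has one factor for each edge of the path from $v$ to $v'$, where $(v'',i)$ denotes the edge from $v''$ to its $i$th coefficient child.

Let $w^g_v(x)$ and $z^g_v(x)$ list the values $y^g(x)$ at the target and noise children of $v$. Say that $g$ is *consistent at $x$* if every internal node $v$, of level $j$, satisfies
$$g_v=R\big(w^g_v(x),a_{v,x_j}\big)\oplus\mathrm{AND}\big(z_v^g(x)\big).\tag{7}$$
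The pattern $g=\gamma(x)$ gives $y^g(x)=y(x)$, and so it is consistent. Conversely, if $g$ is consistent, induction from the leaves gives $g_v=\gamma_v(x)$ and $y_v^g(x)=y_v(x)$ at every internal node. Therefore
$$H_c(x)=\bigoplus_{g\ \rm light}\Big([g\text{ is consistent at }x]\wedge y^g_{\rm root}(x)\Big)\tag{8}$$
equals $y_{\rm root}(x)$ whenever $\gamma(x)$ is light. By Lemmas 3 and 4, for each fixed $c$ the truth table of $H_c$ is within distance $2M^{-c}$ of a pseudorandom distribution.

*The function.* For each admissible $c$, take an independent key for $H_c$ and a uniform binary $c\lambda\times n$ matrix $A_c$. For $\xi\in\{0,1\}^n$ define
$$H_K(\xi)=\bigoplus_{c\ \rm admissible}H_c(A_c\xi).$$

*Security.* Let a polynomial time adversary make at most $n^{\alpha}$ queries, which we may assume are distinct. Here $\alpha$ is an integer. Fix any integer $c>2\alpha$. It is admissible for large $n$.

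Given the truth table of $H_c$, which has polynomial length, we can sample the rest of the key and simulate the adversary. Replacing this table by a uniform one therefore changes the acceptance probability by at most $2M^{-c}$ plus a negligible amount.

After the replacement, the answers are fresh uniform bits until two queries collide under $A_c$. In the experiment where all answers are fresh uniform bits, the queries are independent of $A_c$. There a collision has probability at most $n^{2\alpha}M^{-c}$. The advantage of the adversary is thus $O(n^{2\alpha-c})$. Since $c$ was arbitrary, it is negligible.

*The circuit.* Write $x=A_c\xi$. If $\pi_1,\dots,\pi_M$ are key bits, then the entry selected by $x_j$ is
$$\pi_{x_j}=\bigwedge_{t\in[M]}\big(\pi_t\vee[x_j\ne t]\big),$$
and $[x_j\ne t]$ is an OR of $\lambda$ literals of $x$. For a linear problem we use the following layers, for all $c$, $g$ and $v$ in parallel.

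| Layer | Gates | Values computed |
|---|---|---|
| 1, 2 | AND, parity | the bits of $x=A_c\xi$ |
| 3 | OR | the clauses $\pi_t\vee[x_j\ne t]$ |
| 4 | AND | the terms of (6) |
| 5 | parity | the bits $y_v^g(x)$ |
| 6 | AND | the bits $\mathrm{AND}(z_v^g(x))$ |
| 7 | AND | the terms of (8) |
| 8 | parity | the sum over $g$ and $c$ |

Layer 7 is correct because $g$ is hard-wired and $R=0$. Each condition (7) is then a gate of layer 6 or its negation.

For a nearly linear problem, layers 3 and 4 also look up $a_{v,x_j}$ and its features. We apply one copy of $P$ to each $w_v^g(x)$, and one copy of $E$ to the result and $a_{v,x_j}$. An inner product then gives the residual in (7). The inputs to these copies of $P$ are all available at layer 5, so the circuit has one round.

There are at most $\lambda$ admissible values of $c$. By (3) and Lemma 4, each contributes a subcircuit and a key of size at most a polynomial in $M$ that does not depend on $c$. The tree and the light patterns can be listed within such a bound as well, so the sequence is uniform. □

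Evaluating $H_K$ on fixed distinct points in parallel gives the corresponding statement about bit generators.

**Corollary 5** *Under the hypothesis of Theorem 1 there is a polynomial $\kappa$ with the following property. For every polynomial $N$ there is a pseudorandom generator from $\kappa(n)$ bits to $N(n)$ bits. It consists of parallel copies of $\phi\circ D$ followed by a one-round circuit whose depth does not depend on $N$.*

### 3.2 The Limit on Expansion for Arbitrary Classes

We now consider constructions that must work for every hard class. An *oracle class* $F$ assigns a bit $F(\sigma,a)$ to every pair of strings of equal length. Its learning problem of size $k$ has target $F(\sigma,\cdot)$ for a uniform $\sigma\in\{0,1\}^k$, uniform inputs, and no noise. We call $\sigma$ the *key* of the query $(\sigma,a)$. By the equivalence of prediction and distinguishing [25], a hard oracle class is the same thing as a weak pseudorandom function.

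**Definition 4** *A* $d$-round generator *$G$ maps $n$ bits to $N(n)\le n^{O(1)}$ bits using $d$ successive batches of polynomially many queries to $F$. The queries may have any lengths and may depend arbitrarily on the seed and on earlier batches. It is* black-box secure *if the following holds for all $F$ and all further oracles $\mathcal B$: if $F$ is hard for learners with access to $F$ and $\mathcal B$, then the output of $G^F$ is pseudorandom for tests with access to $F$ and $\mathcal B$.*

**Theorem 6** *Fix $d\ge1$ and $0<\delta<1$. There is a black-box secure $d$-round generator with $N(n)\ge n^{2^d-\delta}$ for large $n$. There is none with $N(n)\ge n^{2^d+\delta}$. Indeed, for every $d$-round generator $G$ with the latter output length, there are $F$ and $\mathcal B$ such that:*

1. *for all large $n$, the test $\mathcal B(1^n,\cdot)$ accepts every output of $G^F$ and at most a quarter of all $N(n)$-bit strings;*
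2. *$F$ is hard for learners with access to $F$ and $\mathcal B$.*

The first assertion is the construction of Naor and Reingold [19]. Let $k=\lceil n^{\delta/2^{d+2}}\rceil$. Cut the current string into $m$ keys and $m$ inputs of length $k$, with $m$ as large as possible, and replace it by all $m^2$ values of $F$. This matrix is pseudorandom by the hybrid argument in the appendix, which holds relative to any oracle. After $d$ rounds the length is $\Omega(n^{2^d}/k^{2^{d+1}})$.

For the impossibility we follow Simon [23] in adding an oracle that breaks the construction. As in [1], the oracle compares a score with a random threshold. The main task is to find a score that changes by only an *exponentially* small amount when the labels of a learner's sample are altered.

**The score.** We may assume that each batch consists of exactly $Q=Q(n)$ distinct queries, and that $G$ is defined on all sequences of answers, true or not. Put
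$$\mu=\lceil\log_2(Q+1)\rceil,\qquad n_0=n+2,\qquad n_{i+1}=n_i+\mu n_i^2 .$$
Since $2\mu n_{i+1}\le(2\mu n_i)^2$, we have $n_d\le(2\mu n_0)^{2^d}\le N(n)$ for large $n$.

A *transcript* $\tau$ of length $i$ is a seed followed by $i$ arbitrary answer vectors in $\{0,1\}^Q$. If $i=d$, it determines an output. If $i<d$, it determines the next batch. In that case let $S_j(\tau)$ be the set of one-step extensions of $\tau$ whose new answers differ from those of $F$ in at most $jn_i$ places.

Call every seed *near*. If $\tau$ is near and has length $i<d$, call every member of $S_{n_i}(\tau)$ near. We have
$$|S_{n_i}(\tau)|\le(Q+1)^{n_i^2}\le2^{n_{i+1}-n_i},\tag{9}$$
so there are at most $2^{n_i-2}$ near transcripts of length $i$.

Fix $y\in\{0,1\}^{N(n)}$. For a transcript $\tau$ of length $d$, let $W(\tau)=1$ if its output is $y$, and $W(\tau)=0$ otherwise. For $\tau$ of length $i<d$, let
$$W(\tau)=\max\Big\{2^{-n_i},\ \max_{0\le j<n_i}\min\{2^{-j},\Sigma_j\}\Big\},\qquad \Sigma_j=\sum_{\tau'\in S_j(\tau)}W(\tau').\tag{10}$$
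The score $Z_F(y)>0$ is the sum of $W$ over the $2^n$ seeds. Choose independent thresholds $\theta_{n,y}$ uniformly from $[1/2,1]$. The oracle $\mathcal B_F$ accepts $(1^n,y)$ when $Z_F(y)\ge\theta_{n,y}$.

**Lemma 7** *For every $F$ and every choice of thresholds, $\mathcal B_F$ satisfies item 1 of Theorem 6.*

**Proof:** If $y$ is an output of $G^F$, the term $j=0$ in (10) gives $W=1$ all along its true transcript. So $Z_F(y)\ge1$, and $y$ is accepted.

Suppose instead that no near transcript has output $y$. We show by downward induction that $W(\tau)\le2^{-n_i}$ for every near $\tau$ of length $i$. For $i=d$ the weight is $0$. For $i<d$, (9) gives $\Sigma_j\le2^{n_{i+1}-n_i}2^{-n_{i+1}}=2^{-n_i}$. Hence $Z_F(y)\le2^{n-n_0}=1/4$, and $y$ is rejected. At most $2^{n_d-2}\le2^{N(n)}/4$ strings are outputs of near transcripts. □

Fix $F$, distinct inputs $a_1,\dots,a_m\in\{0,1\}^k$, and bits $b_1,\dots,b_m$. For $\sigma\in\{0,1\}^k$, let $F^\sigma$ agree with $F$ except that $F^\sigma(\sigma,a_t)=b_t$ for all $t$. Say that the inputs are *spread at $n$* if, for every near transcript of length $i<d$, at most $n_i$ of them occur as inputs in its next batch. Nearness here refers to $F$.

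**Lemma 8** *If the inputs are spread at $n$, then for every $y$,*
$$\Pr_{\sigma,\,\theta_{n,y}}\big[\mathcal B_{F^\sigma}(1^n,y)\ne\mathcal B_F(1^n,y)\big]\le 2Q\,2^{-k}\prod_{i<d}(2n_i+1).$$

**Proof:** Let $W^\sigma$ and $S_j^\sigma$ be the weights and sets defined from $F^\sigma$. Put $\nu_d=0$ and $\nu_i=Q2^{-k}+2n_i\nu_{i+1}$. We show by downward induction that every near $\tau$ of length $i$ satisfies
$$\mathbf E_\sigma|W^\sigma(\tau)-W(\tau)|\le\nu_iW(\tau).\tag{11}$$
For $i=d$ the weight does not depend on the oracle. For $i<d$ we first change the weights of the extensions, and then the sets over which they are summed.

Let $\tilde\Sigma_j=\sum_{\tau'\in S_j(\tau)}W^\sigma(\tau')$, and let $\tilde W$ be the value of (10) with $\tilde\Sigma_j$ in place of $\Sigma_j$. The transcripts in these sums are near, so $\mathbf E|\tilde\Sigma_j-\Sigma_j|\le\nu_{i+1}\Sigma_j$. In particular $\tilde\Sigma_j=0$ whenever $\Sigma_j=0$. Let
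$$\Delta=\sum_{j<n_i,\ \Sigma_j>0}|\tilde\Sigma_j-\Sigma_j|/\Sigma_j .$$
Then $\mathbf E\Delta\le n_i\nu_{i+1}$, and $(1-\Delta)\Sigma_j\le\tilde\Sigma_j\le(1+\Delta)\Sigma_j$ for all $j<n_i$. Maxima and minima of nonnegative numbers preserve such relative bounds. Hence $|\tilde W-W(\tau)|\le\Delta W(\tau)$.

Next let $I$ indicate that $\sigma$ is the key of some query in the next batch of $\tau$. Thus $\mathbf EI\le Q2^{-k}$. If $I=0$, then $W^\sigma(\tau)=\tilde W$.

In every case, $F$ and $F^\sigma$ differ on at most $n_i$ queries of this batch, because the inputs are spread. So $S_j^\sigma(\tau)\subseteq S_{j+1}(\tau)$. For $j<n_i-1$, the $j$th term in the definition of $W^\sigma(\tau)$ is therefore at most twice the $(j+1)$st term in that of $\tilde W$. The last term is at most $2\cdot2^{-n_i}\le2\tilde W$. It follows that $0\le W^\sigma(\tau)\le2\tilde W$, and so $|W^\sigma(\tau)-\tilde W|\le I\tilde W$. Altogether,
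$$|W^\sigma(\tau)-W(\tau)|\le I\tilde W+\Delta W(\tau)\le(I+2\Delta)W(\tau).$$
Taking expectations proves (11).

Write $Z=Z_F(y)$ and $Z'=Z_{F^\sigma}(y)$. Summing (11) over the seeds gives $\mathbf E|Z'-Z|\le\nu_0Z$. For fixed $\sigma$, the threshold separates $Z$ from $Z'$ with probability at most
$$2\,|\min(Z',1)-\min(Z,1)|\le2\,|Z'-Z|/Z.$$
The probability in the lemma is thus at most $2\nu_0$. Finally, the recurrence gives $\nu_0\le Q2^{-k}\prod_{i<d}(2n_i+1)$. □

**Proof of Theorem 6:** Choose $F$ uniformly at random, independently of the thresholds. By Lemma 7, it suffices to show that item 2 holds with probability one.

Fix a polynomial time learner $L$ that uses $m-1$ examples and never repeats a query. Draw uniform $a_1,\dots,a_m,\sigma\in\{0,1\}^k$ and uniform bits $b_1,\dots,b_m$. Run $L$ twice with the same coins, on the examples $(a_t,b_t)$ for $t<m$ and the test input $a_m$. The first run has oracles $(F,\mathcal B_F)$ and the second has $(F^\sigma,\mathcal B_{F^\sigma})$.

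The first run outputs $b_m$ with probability exactly $1/2$. When the $a_t$ are distinct, $F^\sigma$ is a uniform oracle class independent of $\sigma$ and the inputs, and $b_t=F^\sigma(\sigma,a_t)$. So the second run is the true learning experiment, up to an event of probability at most $m^22^{-k}$.

For any one $n$ with $mQ2^{-k}\le1/2$, the inputs fail to be spread with probability at most
$$\sum_{i<d}2^{n_i}\big(mQ2^{-k}\big)^{n_i+1}\le d\,mQ\,2^{-k}.$$
The learner can query $\mathcal B$ only for $n\le k^{O(1)}$. So, except with probability $k^{O(1)}2^{-k}$, the inputs are distinct and spread at all these $n$. Fix such $F$ and inputs, together with the labels and coins.

The two runs agree unless the first run makes a query on which the two pairs of oracles differ. Each query of the first run is determined by the thresholds of earlier queries. It is therefore independent of $\sigma$, and of its own threshold if it has one. A query to $F$ reveals a difference with probability at most $2^{-k}$. A query to $\mathcal B$ does so with probability at most $k^{O(1)}2^{-k}$, by Lemma 8 and because $d$ is constant.

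For a given oracle class and thresholds, write the success probability of $L$ at size $k$ as $(1+C_L(k))/2$. We have shown that
$$|\mathbf E\,C_L(k)|\le k^{O(1)}2^{-k}\quad\text{for every }L.$$
To rule out cancellation we use a standard device (see [8]). Let $L'$ first try $L$ on a learning instance that it generates itself using $F$. It then runs $L$ on the real instance, and complements the answer if the trial failed. Then $C_{L'}=C_L^2$, so $\mathbf E\,C_L(k)^2\le k^{O(1)}2^{-k}$.

By Markov's inequality and the Borel–Cantelli lemma, with probability one $|C_L(k)|<2^{-k/4}$ for all large $k$. There are countably many learners, so with probability one this holds for all of them. □

**Corollary 9** *No black-box construction of a pseudorandom function from an arbitrary hard class, or from a weak pseudorandom function, evaluates it in a constant number of rounds. This holds even if key generation may use any number of rounds.*

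**Proof:** Suppose evaluation takes $d$ rounds. Pad the key to length $\kappa=n^e$ for a fixed integer $e$, regard it as a seed, and evaluate the function on $\kappa^{2^d+1}$ fixed points in parallel. This is a $d$-round generator; define it arbitrarily on other seed lengths. The test of Theorem 6 accepts its output for every key, however the key was produced. It accepts the values of a random function with probability at most $1/4$. □

## 4 A Pseudorandom Function Based on Parity Functions with Noise

We now specialize to parities. It is enough to assume that exact recovery of a worst-case target is hard.

**The Low-Noise Parity Assumption:** There are a constant $\epsilon>0$ and an efficiently computable noise rate $\eta(k)\le k^{-\epsilon}$ for which no probabilistic polynomial time algorithm does the following for infinitely many $k$. For every $s\in\{0,1\}^k$, given examples of $a\mapsto\langle s,a\rangle$ with uniform inputs and noise rate $\eta(k)$, it outputs $s$ with probability at least $2/3$.

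**Theorem 10** *Under the low-noise parity assumption there is a pseudorandom function with uniformly random keys that is computed, as a function of key and input together, by uniform $\mathcal{AC}^0[\oplus]$ circuits of depth eight. For each fixed key, depth seven suffices.*

**Proof:** Take $P$, $D$ and $\phi$ to be identity maps, so that the problem is linear and the key in Theorem 1 is uniform. Fixing the key removes the first layer of the circuit. It remains to check that the problem is hard, which is a standard reduction.

We use the Goldreich–Levin theorem [13]: given oracle access to $h:\{0,1\}^k\to\{0,1\}$, one can in time polynomial in $k$ and $1/\delta$ output a list that, with probability at least $1/2$, contains every parity agreeing with $h$ on at least a $1/2+\delta/2$ fraction of inputs.

Suppose a learner predicts with probability $1/2+\delta$, where $\delta=1/q(k)$. Given examples for an unknown $s$, choose a uniform $s'$ and add $\langle s',a\rangle$ to each label. The target $s\oplus s'$ is now uniform. With its sample and coins fixed, the learner computes a function $h$ of the test input. By averaging, with probability at least $\delta$ this function agrees with the target on at least a $1/2+\delta/2$ fraction of inputs.

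Apply the Goldreich–Levin algorithm and add $s'$ to each vector in the list. After $O(1/\delta)$ independent repetitions, $s$ is among the candidates with probability at least $9/10$. On fresh examples, $s$ has error rate $\eta(k)\le1/4$ for large $k$, while every other parity has error rate $1/2$. Polynomially many further examples therefore identify $s$ with probability at least $9/10$. This contradicts the assumption. □

In particular, under this assumption, polynomial-size circuits of depth seven with parity gates cannot be weakly predicted on uniform inputs even with membership queries. Such a learner would distinguish $H_K$ from a random function.

## 5 Technical Appendix

Here we prove Lemma 2. After a change of variables, it is the prediction argument of [7] applied to many targets that share their inputs, as in [19]. Coins of rational bias can be simulated with exponentially small error, which we ignore.

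**Proof of Lemma 2:** Put $s_i'=s_i\oplus u_{w_i}$. These vectors are uniform and independent of the targets, inputs and noise. Write $\eta=\eta(k)$. By (1), we may write $e_{it}=e'_{it}\oplus e''_{it}$, where the two bits are independent and equal $1$ with probabilities $\eta$ and $(2^{-\ell}-\eta)/(1-2\eta)$. Then
$$Y_{it}=X_{it}\oplus\langle s'_i,\phi(a_t)\rangle\oplus e''_{it},\qquad\text{where } X_{it}=f_{w_i}(a_t)\oplus e'_{it}.$$
Thus $Y$ is obtained from $X$ and $\vec a=(a_1,\dots,a_M)$ by an efficient randomized map. The same map sends an independent uniform matrix $U$ to a uniform matrix. It suffices to show that $(\vec a,X)$ is indistinguishable from $(\vec a,U)$. The rest of the proof uses only hardness and the fact that $k$ and $n$ are polynomially related.

Suppose a test accepts $(\vec a,X)$ more often than $(\vec a,U)$, by at least $1/q(n)$, for infinitely many $n$. The opposite sign is handled by complementing the test. Order the entries row by row. Yao's next-bit argument [25] gives an efficient algorithm that, for a uniformly chosen position $(i,t)$, guesses $X_{it}$ from $\vec a$ and the earlier entries with probability at least $1/2+1/(q(n)MN)$.

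We obtain a learner $L_n$ for size $k$ as follows. It chooses $(i,t)$. It uses $t-1$ of its examples as $a_1,\dots,a_{t-1}$ and the beginning of row $i$, and uses its test input as $a_t$. It samples the remaining inputs and the earlier rows itself, and outputs the guess for $X_{it}$.

The bit $e'_{it}$ is independent of the pair formed by this guess and $f_{w_i}(a_t)$. So the advantage in predicting $f_{w_i}(a_t)$ equals the advantage in predicting $X_{it}$ divided by $1-2\eta$. It is therefore at least $1/(q(n)MN)\ge 1/q'(k)$ for some polynomial $q'$.

Finally, a uniform learner is given $k$ but not $n$. It lists the polynomially many $n$ that give this $k$. It estimates the success probability of each $L_n$ to within $1/(4q'(k))$ on instances that it generates itself, and runs the best one. This learner has advantage at least $1/(3q'(k))$ for infinitely many $k$, contradicting hardness. □
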